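\documentclass[12pt]{article}
\usepackage{latexsym, amsmath, amsfonts, amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\begin{document}

\title{\bf Constraint Sets with the Arrow--Barankin--Blackwell Property and Separable Quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent {\bf Abstract.} Luan and Yen proved that the weakly efficient solution set of a linear vector optimization problem over a generalized convex polyhedron is a finite union of generalized convex polyhedra. We study the closed convex constraint sets that have this property for all convex ordering cones and all linear objectives that some direction strictly improves. In a Banach space these sets are characterized by a representation formula with countably many generators, and they are locally compact modulo their lineality spaces. A Banach or Fr\'echet space contains one that is not a generalized convex polyhedron if and only if it has an infinite-dimensional separable quotient. In a separable infinite-dimensional Banach space, every compact convex set is a face of one of them. If only polyhedral ordering cones are admitted, then every infinite-dimensional normed space contains a nonpolyhedral example with nonempty interior.
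\end{quote}

\section{Introduction}

When finitely many linear criteria are minimized over a convex polyhedron of $\mathbb R^n$, the weakly efficient solutions form a union of finitely many convex polyhedra. This fact is a part of the Arrow--Barankin--Blackwell theorem (the ABB theorem); see \cite{ABB,Luan}. The same name is attached to density theorems for properly efficient points \cite{DDM}, which will not concern us.

\medskip
The theorem has been carried over to infinite dimensions. Zheng and Yang \cite{ZY} treated normed spaces. In a locally convex Hausdorff topological vector space, the natural constraint sets are the {\it generalized convex polyhedra} of Bonnans and Shapiro \cite[Definition 2.195]{BS}, that is, closed affine subspaces cut by finitely many closed half-spaces. Luan and Yen \cite{LY} showed that such a set is generated by finitely many points, finitely many directions and a closed subspace. From this they deduced existence theorems of the Eaves and Frank--Wolfe types. They also obtained the following ABB theorem \cite[Theorem 4.5]{LY}: for any convex ordering cone, the weakly efficient solution set is a finite union of generalized convex polyhedra. Luan \cite{Luan} proved the analogue for efficient solutions under polyhedral ordering cones.

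\medskip
Can the class of constraint sets in this theorem be enlarged? Call a problem {\it nontrivial} if some direction of the space strictly improves the objective. (In a trivial problem, every feasible point is weakly efficient.) Call a nonempty closed convex set an {\it ABB set} if the conclusion of Luan and Yen holds for all nontrivial linear problems over it. In $\mathbb R^n$, every ABB set is a convex polyhedron. The closest infinite-dimensional result known to us is due to Luan, Yao and Yen \cite[Theorem 2.6]{LYY}: a closed convex set with nonempty relative interior and finitely many faces is a generalized convex polyhedron. It does not settle the question, because each vector problem involves only some of the faces.

\medskip
Our first aim is to describe all ABB sets of a Banach space. They are the sets with countably many generators, modulo a closed subspace, of which finitely many suffice for any given ordering (Theorem \ref{rep}). They are locally compact modulo that subspace, and they satisfy the two existence theorems. Compactness cannot be replaced by anything stronger at the level of bounded closed faces: in a separable infinite-dimensional Banach space, every compact convex set is a face of a compact ABB set (Theorem \ref{face}). These results lead to our main theorem (Theorem \ref{main}):

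\begin{quote}
{\it A Fr\'echet space contains an ABB set that is not a generalized convex polyhedron if and only if it has an infinite-dimensional separable quotient.}
\end{quote}

\noindent So the question whether the theorem of Luan and Yen can be extended in every infinite-dimensional Banach space is equivalent to the separable quotient problem of Banach and Mazur. According to the recent preprint \cite{OpenAI}, that problem is independent of ZFC, relative to the consistency of a measurable cardinal.

\medskip
Our second aim is to treat polyhedral ordering cones, that is, finitely many criteria. This covers the weak and weak$^*$ topologies, which motivated \cite{LY}. Here the answer is different. Every infinite-dimensional normed space contains a nonpolyhedral closed convex cone with nonempty interior, over which each nontrivial problem with $q$ criteria has at most $q$ weakly efficient rays, modulo the lineality space (Theorem \ref{cone}). We determine the locally convex spaces that admit nonpolyhedral examples with nonempty algebraic interior. For Banach spaces and their weak$^*$ duals, we also determine when an example with closed affine hull can retain the description of the solvable linear programs given in \cite{LY}.

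\medskip
Section 2 contains the representation formula. Nonpolyhedral ABB sets are constructed in Section 3. Section 4 deals with finitely many criteria.

\section{A Representation Formula for ABB Sets}

All vector spaces are real. Unless stated otherwise, $X$ is a locally convex Hausdorff topological vector space with dual $X^*$, and $D\subset X$ is a nonempty closed convex set. The recession cone $0^+D$ consists of the vectors $v$ such that $u+\mathbb R_+v\subset D$ for some, equivalently for every, $u\in D$. We write $X_0:=0^+D\cap(-0^+D)$ for the {\it lineality space} of $D$, and $\pi:X\to X/X_0$ for the quotient map. For $x^*\in X^*$, the set of minimizers of $x^*$ on $D$ is denoted by $S(x^*)$. The set of continuous linear functionals that are nonnegative on a cone $C$ is denoted by $C^*$. In a normed space, $B$ is the closed unit ball.

\medskip
Consider the problem
$$
{\rm (VLP)}\qquad {\rm min}_K\{Mx\mid x\in D\},
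$$
where $M$ is a continuous linear mapping of $X$ into a locally convex Hausdorff space $Y$, and $K\subset Y$ is a convex cone. A point $u\in D$ is {\it weakly efficient} if no $x\in D$ satisfies $Mu-Mx\in{\rm int}K$. With $\Omega:=M^{-1}({\rm int}K)$, the weakly efficient solution set is
$$
W(D,\Omega):=D\setminus(D+\Omega).
$$
The problem is {\it nontrivial} if $\Omega\ne\emptyset$. In that case $\Omega$ is an {\it open cone}, by which we always mean a nonempty open convex set with $t\Omega=\Omega$ for all $t>0$. Every open cone arises in this way, from the identity mapping and $K=\overline\Omega$. Polyhedral cones $K$ give exactly the open cones of the form
\begin{equation}\label{polycone}
\Omega=\{x\in X\mid\langle x_j^*,x\rangle>0,\ j=1,\dots,q\},\qquad x_j^*\in X^*.
\end{equation}

\begin{Definition}{\rm We say that $D$ is an {\it ABB set} if, for every open cone $\Omega$, the set $W(D,\Omega)$ is a finite (possibly empty) union of generalized convex polyhedra. If this holds for the open cones of the form \eqref{polycone}, we say that $D$ is an {\it ABB set for finitely many criteria} (an {\it f-ABB set} for short).}
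\end{Definition}

The separation theorem gives the usual scalarization formula
\begin{equation}\label{scal}
W(D,\Omega)=\bigcup_{x^*\in\Omega^*\setminus\{0\}}S(x^*);
\end{equation}
the proof of \cite[Lemma 4.1]{LY} applies to any convex set $D$. Note also that
\begin{equation}\label{absorb}
\Omega'+\Omega=\Omega\quad\mbox{for any open cones }\Omega'\subset\Omega,
\end{equation}
because $x-tw\in\Omega$ for $x\in\Omega$, $w\in\Omega'$ and small $t>0$.

\begin{Theorem}\label{LYthm}{\rm (See \cite[Theorems 2.7 and 4.5]{LY})} A nonempty subset of $X$ is a generalized convex polyhedron if and only if it can be written as
\begin{equation}\label{finite}
{\rm conv}\{u_1,\dots,u_k\}+{\rm cone}\{v_1,\dots,v_\ell\}+L,
\end{equation}
where $L$ is a closed linear subspace. Every such set is an ABB set.
\end{Theorem}

A set of the form \eqref{finite} with $k\ge1$, $u_i\in D$, $v_j\in0^+D$ and $L=X_0$ will be called a {\it finitely generated part} of $D$. It is a generalized convex polyhedron contained in $D$.

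\begin{Lemma}\label{basic}
{\rm (a)} Any finite union of generalized convex polyhedra contained in $D$ lies in a finitely generated part of $D$. In particular, if $D$ is a generalized convex polyhedron, then $\pi(D)$ is finite-dimensional and the affine hull ${\rm aff}D$ is closed.

{\rm (b)} If $D$ is an f-ABB set and $V\subset X^*$ is a finite-dimensional subspace, then some finitely generated part of $D$ contains $S(x^*)$ for all $x^*\in V\setminus\{0\}$.

{\rm (c)} If $D$ is an f-ABB set but not a generalized convex polyhedron, then ${\rm aff}D$ is dense in $X$ and $\dim X/X_0=\infty$.
\end{Lemma}
{\bf Proof.} (a) If the set \eqref{finite} lies in $D$, then $u_i\in D$, $v_j\in0^+D$ and $L\subset X_0$. So it suffices to collect the generators of all members of the union.

(b) Let $z_1^*,\dots,z_n^*$ be a basis of $V$. For $s\in\{-1,1\}^n$, the inequalities $s_i\langle z_i^*,x\rangle>0$ define an open cone $\Omega_s$, and the cones $\Omega_s^*$ cover $V$. Apply (a) to the union of the sets $W(D,\Omega_s)$ and use \eqref{scal}.

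(c) If ${\rm aff}D$ is not dense, then $D=S(x^*)$ for some $x^*\ne0$. By (b), $D$ is then a finitely generated part of itself, a contradiction.

Now suppose that $\dim X/X_0<\infty$. The closed convex set $\pi(D)$ has full dimension, and it is neither the whole space nor a half-space. Hence it is the convex hull of its boundary \cite[Theorem 18.4]{Rock}. Each boundary point minimizes a nonzero linear functional on $\pi(D)$. Thus (b), applied to the annihilator $V=X_0^\perp$, gives a finitely generated part $P$ with $\pi(P)=\pi(D)$. So $D=P$, again a contradiction. $\hfill\Box$

\medskip
The next lemma is the ordering argument of Bishop and Phelps \cite{BP}. We include its short proof.

\begin{Lemma}\label{BPlemma}
Let $X$ be a Banach space and $K_0\subset X$ a closed convex cone. Suppose that some $x^*\in X^*$ is bounded below on $D$ and satisfies $\langle x^*,y\rangle\ge\gamma\|y\|$ on $K_0$, where $\gamma>0$. Then for each $x\in D$ there is $z\in D\cap(x-K_0)$ with $D\cap(z-K_0)=\{z\}$.
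\end{Lemma}
{\bf Proof.} Start with $x_0=x$. Given $x_n$, put $A_n=D\cap(x_n-K_0)$ and pick $x_{n+1}\in A_n$ with $\langle x^*,x_{n+1}\rangle<\inf_{A_n}x^*+2^{-n}$. The closed sets $A_n$ decrease, and $\gamma\|x_{n+1}-y\|<2^{-n}$ for all $y\in A_{n+1}$. Hence they have exactly one common point $z$. Since $D\cap(z-K_0)\subset A_n$ for every $n$, this point is as required. $\hfill\Box$

\medskip
We can now state the main result of this section.

\begin{Theorem}\label{rep}
For a nonempty closed convex subset $D$ of a Banach space $X$, the following properties are equivalent:

{\rm (a)} $D$ is an ABB set;

{\rm (b)} for every open cone $\Omega$ there is a finitely generated part $P$ of $D$ with $D+\Omega=P+\Omega$;

{\rm (c)} there are sequences $u_i\in D$ and $v_j\in0^+D$ such that, for every open cone $\Omega$, the sets
$$
D_n:={\rm conv}\{u_1,\dots,u_n\}+{\rm cone}\{v_1,\dots,v_n\}+X_0
$$
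satisfy $D+\Omega=D_n+\Omega$ for all sufficiently large $n$.

If these properties hold, then
\begin{equation}\label{countable}
D=\overline{{\rm conv}\{u_1,u_2,\dots\}+{\rm cone}\{v_1,v_2,\dots\}+X_0},
\end{equation}
and for each open cone $\Omega$ one has $W(D,\Omega)=W(D_n,\Omega)$ for large $n$. Moreover, every bounded subset of $\pi(D)$ is relatively compact in $X/X_0$.
\end{Theorem}
{\bf Proof.} For $w\in X$ and $\varepsilon>0$, consider the open cone
$$
C(w,\varepsilon):=\{t(w+b)\mid t>0,\ \|b\|<\varepsilon\}.
$$

(a) $\Rightarrow$ (b): Fix $w\in\Omega$ and $u\in D$. Suppose first that $-w\in0^+D$, and put $P=u+{\rm cone}\{-w\}+X_0$. For any $x\in X$ we have $x-u+tw\in\Omega$ when $t$ is large. Hence $P+\Omega=X=D+\Omega$.

If $-w\notin0^+D$, then $u-tw\notin D$ for some $t>0$. Separating this point from $D$, we get a functional $x^*$ of norm one that is bounded below on $D$ and has $\langle x^*,w\rangle>0$. Choose $0<\varepsilon<\langle x^*,w\rangle$ with $w+\varepsilon B\subset\Omega$, and put $K_0=\mathbb R_+(w+\varepsilon B)$. This convex cone is closed, because $w+\varepsilon B$ is closed, bounded and does not contain $0$. Lemma \ref{BPlemma} applies with $\gamma=(\langle x^*,w\rangle-\varepsilon)/(\|w\|+\varepsilon)$. As $C(w,\varepsilon)\subset K_0\setminus\{0\}$, it yields
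$$
D\subset W\big(D,C(w,\varepsilon)\big)+K_0.
$$
By (a) and Lemma \ref{basic}(a), $D\subset P+K_0$ for a finitely generated part $P$. Since $K_0\subset\Omega\cup\{0\}$, we obtain $D+\Omega=P+\Omega$.

(b) $\Rightarrow$ (a): Given $\Omega$, choose $w$ and $\varepsilon$ with $w+2\varepsilon B\subset\Omega$. Let $P$ be any finitely generated part with $D+C(w,\varepsilon)=P+C(w,\varepsilon)$. By \eqref{absorb}, $D+\Omega=P+\Omega$.

Take $u\in W(D,\Omega)$ and $s>0$. We can write $u+sw=p+t(w+b)$ with $p\in P$, $t>0$ and $\|b\|<\varepsilon$. If $t\ge2s$, then
$$
u-p=(t-s)\Big(w+\frac{t}{t-s}\,b\Big)\in\Omega,
$$
contrary to the choice of $u$. So $t<2s$, and $\|u-p\|\le s(\|w\|+2\varepsilon)$. Since $s$ is arbitrary and $P$ is closed, $u\in P$. Therefore
\begin{equation}\label{sameW}
W(D,\Omega)=P\setminus(D+\Omega)=W(P,\Omega),
\end{equation}
and (a) follows from Theorem \ref{LYthm}.

{\it Compactness:} Assume (b). We may suppose that $D\ne X$. Then some $x^*$ of norm one has a finite infimum $m$ on $D$, and necessarily $x^*\in X_0^\perp$. Fix $w$ with $\langle x^*,w\rangle=2$. Let $A\subset D$ be such that $\pi(A)$ is bounded. Then $x^*\le m+r$ on $A$ for some $r\ge0$.

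Given $\varepsilon\in(0,1)$, take $P$ from (b) for the cone $C(w,\varepsilon)$. Each $x\in A$ satisfies $x+w=p+t(w+b)$ with $p\in P$, $t>0$ and $\|b\|<\varepsilon$. Applying $x^*$ and noting that $\langle x^*,w+b\rangle\ge1$, we get $t\le r+2$. So $\pi(A)$ lies within distance $(r+2)\varepsilon$ of the finite-dimensional subspace spanned by $\pi(P)$ and $\pi(w)$. A bounded set with this property for every $\varepsilon$ is totally bounded. Hence it is relatively compact in the Banach space $X/X_0$.

(b) $\Rightarrow$ (c): This is clear if $D$ is a generalized convex polyhedron. Otherwise ${\rm aff}D$ is dense by (a) and Lemma \ref{basic}(c). The closed set $\pi(D)$ is $\sigma$-compact by the preceding step, so $X/X_0$ is separable. Choose $w_1,w_2,\dots\in X$ whose images are dense in $X/X_0$. Let $P_{m,k}$ be given by (b) for $C(w_m,1/k)$. List the generating points and directions of all the sets $P_{m,k}$ as $(u_i)$ and $(v_j)$, allowing repetitions and the direction $0$.

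For any open cone $\Omega$, the open cone $\Omega+X_0$ contains some $w_m$, and hence some $C=C(w_m,1/k)$. For large $n$ we have $P_{m,k}\subset D_n\subset D$, so $D+C=D_n+C$. Adding $\Omega+X_0$ to both sides and using \eqref{absorb}, we get $D+\Omega=D_n+\Omega$.

The implication (c) $\Rightarrow$ (b) is obvious. Finally, apply (c) to the half-space $\{x\mid\langle x^*,x\rangle>0\}$, where $x^*\neq0$. This gives
\begin{equation}\label{sameinf}
\inf_Dx^*=\inf_{D_n}x^*\quad\mbox{for large }n.
\end{equation}
Formula \eqref{countable} follows by separation. The equality $W(D,\Omega)=W(D_n,\Omega)$ is \eqref{sameW} with $P=D_n$. $\hfill\Box$

\medskip
In particular, the existence theorems \cite[Theorems 3.1 and 3.3]{LY} are consequences of the ABB property in a Banach space.

\begin{Corollary}\label{conseq}
Let $D$ be an ABB set in a Banach space $X$.

{\rm (a)} For $x^*\in X^*$, the following are equivalent: $S(x^*)\ne\emptyset$; $x^*$ is bounded below on $D$; $x^*\in(0^+D)^*$.

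{\rm (b)} If $D$ is not a generalized convex polyhedron, then $X/X_0$ is separable and infinite-dimensional.

{\rm (c)} $D$ is a generalized convex polyhedron if and only if ${\rm aff}D$ is closed.
\end{Corollary}
{\bf Proof.} (a) Each of the first two conditions clearly implies the next. A functional $x^*\in(0^+D)^*$ attains its minimum on every $D_n$ at one of the points $u_i$. By \eqref{sameinf}, it attains its minimum on $D$.

(b) Use Lemma \ref{basic}(c) and the $\sigma$-compactness of $\pi(D)$.

(c) The necessity is in Lemma \ref{basic}(a). Suppose that ${\rm aff}D$ is closed and $D$ is not a generalized convex polyhedron. Then ${\rm aff}D=X$ by Lemma \ref{basic}(c). So $X/X_0=\bigcup_n n(\pi(D)-\pi(D))$ is $\sigma$-compact. By Baire's theorem it is finite-dimensional, contrary to (b). $\hfill\Box$

\begin{Remark}\label{test}{\rm Let $D=\overline{{\rm conv}}A$, and let $P$ be a finitely generated part of $D$. To prove that $D+\Omega=P+\Omega$, it suffices to check that $A\subset P\cup(P+\Omega)$. Indeed, then $D\subset\overline{P+\Omega}$, and $\overline{P+\Omega}+\Omega=P+\Omega$ because $\Omega$ is an open cone.}
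\end{Remark}

\begin{Example}{\rm In $X=\ell_2$, let $D=\overline{{\rm conv}}\{\pm e_i/i\mid i\ge1\}$, where $e_i$ are the unit vectors. Put $P_n={\rm conv}\{\pm e_i/i\mid i\le n\}$. Any open cone $\Omega$ contains a finitely supported vector $w$, which can be scaled so that $-w\in P_m$ for some $m$. The neighborhood $-w+\Omega$ of $0$ contains all but finitely many of the points $\pm e_i/i$. By Remark \ref{test}, $D+\Omega=P_n+\Omega$ for large $n$. So $D$ is an ABB set. Being bounded and infinite-dimensional, it is not a generalized convex polyhedron.}
\end{Example}

\section{Existence of Nonpolyhedral ABB Sets}

We need a variant of a classical device for passing from finite to infinite linear independence (compare \cite{ES}).

\begin{Lemma}\label{scale}
Let $\Gamma$ be a nonempty compact subset of a Banach space, and let $w_1,w_2,\dots\in B$ be linearly independent modulo ${\rm span}\,\Gamma$. Given $\delta\in(0,1]$, there are numbers $0<t_m\le2^{-m}\delta$ such that $\sum_m\mu_mt_mw_m\notin\Gamma$ for every nonzero sequence $(\mu_m)$ in $[-1,1]$.
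\end{Lemma}
{\bf Proof.} Put $t_1=\delta/2$. Once $t_1,\dots,t_n$ are chosen, the compact set
$$
F_n=\Big\{\sum_{m\le n}\mu_mt_mw_m\ \Big|\ \frac1n\le\max_{m\le n}|\mu_m|\le1\Big\}
$$
is disjoint from $\Gamma$. Let $\eta_n>0$ be its distance from $\Gamma$, and put $t_{n+1}=2^{-n-1}\min\{\delta,\eta_1,\dots,\eta_n\}$. For a nonzero sequence $(\mu_m)$ and large $n$, the $n$th partial sum of the series lies in $F_n$. The remainder has norm less than $\eta_n$, so the sum is not in $\Gamma$. $\hfill\Box$

\medskip
By the next theorem, a compact ABB set may have any compact convex set, such as a round disc, as a face. The construction pushes finer and finer finite nets outward, an idea familiar from the polyhedral approximation of norms \cite{DFH}.

\begin{Theorem}\label{face}
Let $Q$ be a nonempty compact convex subset of a separable infinite-dimensional Banach space $X$, and let $\delta\in(0,1]$. There is a compact infinite-dimensional ABB set $D\subset Q+\delta B$ having $Q$ as a face.
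\end{Theorem}
{\bf Proof.} The subspace spanned by $Q-Q$ and finitely many further vectors is $\sigma$-compact, so it has empty interior. Hence we can choose inductively a sequence $(w_m)$ that is dense in $B$ and linearly independent modulo ${\rm span}(Q-Q)$. Take $t_m$ from Lemma \ref{scale} for $\Gamma=Q-Q$, and put $a_m=t_mw_m$. Let $Q_m\subset Q$ be a finite $(t_m/m)$-net of $Q$. Define
$$
A=Q\cup\bigcup_{m\ge1}(Q_m-a_m),\qquad D=\overline{{\rm conv}}A.
$$
The set $\Delta=\{\sum_m\lambda_ma_m\mid0\le\lambda_m\le1\}$ is compact, convex and contained in $\delta B$. As $D\subset Q-\Delta$, the set $D$ is compact and lies in $Q+\delta B$. It is infinite-dimensional because $a_m\in D-D$ for all $m$.

Let $x=y-\sum_m\lambda_ma_m$ and $x'=y'-\sum_m\lambda'_ma_m$ be points of $D$, where $y,y'\in Q$ and $\lambda_m,\lambda'_m\in[0,1]$. If $\theta x+(1-\theta)x'\in Q$ with $0<\theta<1$, then
$$
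\sum_m\big(\theta\lambda_m+(1-\theta)\lambda'_m\big)a_m\in Q-Q.
$$
By Lemma \ref{scale}, all $\lambda_m$ and $\lambda'_m$ vanish. So $x,x'\in Q$, and $Q$ is a face of $D$.

Now let $\Omega$ be an open cone. Choose $w\in B$ and $\varepsilon>0$ with $w+2\varepsilon B\subset\Omega$, and then $m>1/\varepsilon$ with $\|w_m-w\|<\varepsilon$. For each $y\in Q$ there is $y'\in Q_m$ with $\|y-y'\|\le t_m/m$, and thus
$$
y-(y'-a_m)=t_m\Big(w_m+\frac{y-y'}{t_m}\Big)\in\Omega.
$$
So the open set $(Q_m-a_m)+\Omega$ contains the compact set $Q$. Since $a_k\to0$, there is $n\ge m$ such that it also contains $Q_k-a_k$ for all $k>n$. The polytope $P={\rm conv}\bigcup_{k\le n}(Q_k-a_k)$ therefore satisfies $A\subset P\cup(P+\Omega)$. By Remark \ref{test} and Theorem \ref{rep}, $D$ is an ABB set. $\hfill\Box$

\medskip
We can now determine the Fr\'echet spaces in which the ABB theorem holds beyond generalized convex polyhedra. Quotients are taken by closed subspaces. We use Eidelheit's theorem \cite{Eid}: every nonnormable Fr\'echet space has a quotient isomorphic to $\mathbb R^{\mathbb N}$.

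\begin{Theorem}\label{main}
A Fr\'echet space $X$ contains an ABB set that is not a generalized convex polyhedron if and only if $X$ has an infinite-dimensional separable quotient. In that case the set can be chosen with $\pi(D)$ compact.
\end{Theorem}
{\bf Proof.} {\it Necessity:} If $X$ is normable, apply Corollary \ref{conseq}(b). Otherwise, apply Eidelheit's theorem.

{\it Sufficiency:} There is a quotient map $T:X\to E$, where $E$ is either a separable infinite-dimensional Banach space or $\mathbb R^{\mathbb N}$. In both cases $E$ contains a compact infinite-dimensional ABB set $D'$. In the first case this is Theorem \ref{face}. In the second, take such a set $D'\subset\ell_2$ and regard it as a compact subset of $\mathbb R^{\mathbb N}$. For any open cone $\Omega\subset\mathbb R^{\mathbb N}$, the set $\Omega\cap\ell_2$ is an open cone of $\ell_2$, since $\ell_2$ is dense. So $W(D',\Omega)=W(D',\Omega\cap\ell_2)$ is a finite union of polytopes.

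Put $D=T^{-1}(D')$. Its lineality space is $\ker T$, so $\pi(D)$ is compact and infinite-dimensional. By Lemma \ref{basic}(a), $D$ is not a generalized convex polyhedron. For any open cone $\Omega\subset X$, the image $T(\Omega)$ is an open cone, and $D+\Omega=T^{-1}(D'+T(\Omega))$. Hence
$$
W(D,\Omega)=T^{-1}\big(W(D',T(\Omega))\big).
$$
This is a finite union of sets, each of which is the sum of a polytope and $\ker T$. By Theorem \ref{LYthm}, these are generalized convex polyhedra. $\hfill\Box$

\begin{Remark}{\rm Infinite-dimensional separable quotients exist for all infinite-dimensional Banach spaces that are separable, reflexive, dual, or of the form $C(K)$ with $K$ compact; see the survey \cite{FKLS}. So the class of constraint sets in \cite[Theorem 4.5]{LY} can be enlarged in all these spaces.

By the preprint \cite{OpenAI}, the existence of such a quotient for every infinite-dimensional Banach space is independent of ZFC, provided that ZFC with a measurable cardinal is consistent. By Theorem \ref{main}, the same then holds for the statement that the class can be enlarged in every infinite-dimensional Banach space. In the space without such a quotient constructed under the continuum hypothesis (see \cite{OpenAI,Arg}), the ABB property characterizes generalized convex polyhedra. These two preprints are not used in any of our proofs.}
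\end{Remark}

\section{Problems with Finitely Many Criteria}

Corollary \ref{conseq}(c) rules out nonpolyhedral ABB sets with nonempty interior in a Banach space. We now show that it fails for f-ABB sets in every infinite-dimensional normed space.

The construction sums rapidly decreasing terms over a dense sequence of functionals. This idea comes from Read \cite{Read}. It was developed in \cite{Rmoutil,KLMW,Martin} to obtain nonreflexive spaces whose norm-attaining functionals have very little linear structure. Our sets are allowed to be unbounded, so reflexive spaces are included. Exponential terms make the normals at distinct points linearly independent.

\begin{Theorem}\label{cone}
Suppose that $X^*$ contains a linearly independent, pointwise bounded sequence $(z_n^*)_{n\ge0}$. Then there is a closed convex cone $D\subset X$ with the following properties:

{\rm (a)} $D$ has nonempty algebraic interior, its lineality space is $X_0=\bigcap_n\ker z_n^*$, and it is not a generalized convex polyhedron. If $(z_n^*)$ is equicontinuous, then ${\rm int}D\ne\emptyset$.

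{\rm (b)} If $\Omega$ is an open cone with $\dim{\rm span}\,\Omega^*\le q<\infty$, then $W(D,\Omega)$ is empty, or equals $X_0$, or is the union of at most $q$ sets of the form $\mathbb R_+v+X_0$. In particular, $D$ is an f-ABB set.
\end{Theorem}
{\bf Proof.} Put $H=\ker z_0^*$, fix $e$ with $\langle z_0^*,e\rangle=1$, and define $X_0=\bigcap_n\ker z_n^*$. The seminorm $p(h)=\sup_{n\ge1}|\langle z_n^*,h\rangle|$ on $H$ has kernel $X_0$. Let $E$ be the Banach space of linear functionals on $H$ that are bounded with respect to $p$. The restrictions of the functionals $z_n^*$, $n\ge1$, span a separable infinite-dimensional subspace $E_0\subset E$. Choose a linearly independent sequence $(w_n^*)$ that is dense in the unit ball of $E_0$. By Lemma \ref{scale} with $\Gamma=\{0\}$, there are numbers $0<t_n\le2^{-n}$ such that
\begin{equation}\label{indep}
\sum_n\mu_nt_nw_n^*\ne0\quad\mbox{for every nonzero bounded sequence }(\mu_n).
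\end{equation}
For $h\in H$, define
$$
f(h)=\sum_nt_n\exp\langle w_n^*,h\rangle,\qquad f'(h)=\sum_nt_n\big(\exp\langle w_n^*,h\rangle\big)w_n^*\in E.
$$
The function $f$ is convex and lower semicontinuous, and $f\le\exp p$. Termwise differentiation shows that its derivative at $h$ in the direction $k\in H$ is $\langle f'(h),k\rangle$.

The set $A=\{h\in H\mid f(h)\le2\}$ is closed and convex, and it contains $\{h\mid p(h)\le\ln2\}$. So its gauge $g$ is sublinear and lower semicontinuous, and $g\le p/\ln2$. Put
$$
D=\{te+h\mid h\in H,\ t\ge g(h)\}.
$$

(a) The set $D$ is a closed convex cone with $e$ in its algebraic interior. If $(z_n^*)$ is equicontinuous, then $p$ is continuous and $e\in{\rm int}D$. If $h\in H\setminus X_0$, then $\langle w_n^*,h\rangle>0$ for some $n$, by density. Hence $f(sh)\to\infty$ as $s\to\infty$, and $g(h)>0$. Thus $D\cap H=X_0$, and $X_0$ is the lineality space of $D$. Since ${\rm aff}D=X$ and $\dim X/X_0=\infty$, Lemma \ref{basic}(a) shows that $D$ is not a generalized convex polyhedron.

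(b) We first show that $f'(h_1),\dots,f'(h_r)$ are linearly independent whenever $h_1,\dots,h_r\in H$ are distinct modulo $X_0$. Suppose that $\sum_ic_if'(h_i)=0$. By \eqref{indep},
$$
\sum_{i=1}^rc_i\exp\langle z^*,h_i\rangle=0
$$
for $z^*=w_1^*,w_2^*,\dots$. By density, this holds on the whole unit ball of $E_0$. As $E_0$ is not a finite union of proper subspaces, the ball contains a functional $z^*$ for which the numbers $\alpha_i=\langle z^*,h_i\rangle$ are distinct. Then $\sum_ic_i\exp(s\alpha_i)=0$ for all $s\in[-1,1]$, which forces $c_1=\dots=c_r=0$.

Next, let $x^*\ne0$ and $S(x^*)\ne\emptyset$. Since $D$ is a cone, $x^*\ge0$ on $D$, and $S(x^*)=D\cap\ker x^*$ is a convex cone containing $X_0$. Each of its points outside $X_0$ is a positive multiple of a point $e+h\in S(x^*)$ with $h\in A$. For such a point, $h$ minimizes $x^*$ on $A$. Moreover $x^*|_H\ne0$, since otherwise $\langle x^*,e\rangle=0$ and $x^*=0$. If $k\in H$ and $\langle x^*,k\rangle<0$, then $f(h+sk)>2\ge f(h)$ for all $s>0$, so $\langle f'(h),k\rangle\ge0$. It follows that $f'(h)$ is a multiple of $x^*|_H$.

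By \eqref{scal}, the functionals $f'(h)$ with $e+h\in W(D,\Omega)$ therefore lie in a space of dimension at most $q$. So these points $h$ fill at most $q$ cosets of $X_0$, and $W(D,\Omega)$ has the stated form. Finally, for the cone \eqref{polycone}, every element of $\Omega^*$ vanishes on $\bigcap_j\ker x_j^*$. Thus $\dim{\rm span}\,\Omega^*\le q$, and $D$ is an f-ABB set. $\hfill\Box$

\begin{Example}{\rm Theorem \ref{cone} applies to every infinite-dimensional normed space, with ${\rm int}D\ne\emptyset$. If the space is separable, the functionals $z_n^*$ can be chosen to separate points. Then $D$ is a pointed cone, and every nontrivial problem with $q$ criteria has at most $q$ weakly efficient rays. Like any closed convex cone, $D$ also satisfies the conclusion of Corollary \ref{conseq}(a).}
\end{Example}

\begin{Example}\label{weak}{\rm Let $X$ be an infinite-dimensional normed space with the weak topology, or its dual with the weak$^*$ topology. Every open cone $\Omega$ contains a translate of a closed subspace of finite codimension, so $\Omega^*$ is finite-dimensional. The cone of Theorem \ref{cone} is therefore an ABB set with affine hull $X$. Thus Corollary \ref{conseq}(c) fails for both topologies.}
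\end{Example}

The assumption of Theorem \ref{cone} cannot be weakened.

\begin{Corollary}
Every f-ABB set in $X$ with nonempty algebraic interior is a convex polyhedron if and only if every pointwise bounded subset of $X^*$ is finite-dimensional.
\end{Corollary}
{\bf Proof.} The necessity follows from Theorem \ref{cone}. For the sufficiency, translate $D$ so that $0$ lies in its algebraic interior. The polar $D^\circ=\{x^*\mid x^*\le1\mbox{ on }D\}$ is pointwise bounded, hence finite-dimensional. By separation, $X_0$ contains the common kernel of the elements of $D^\circ$. So $\dim X/X_0<\infty$, and $D$ is a generalized convex polyhedron by Lemma \ref{basic}(c). As ${\rm aff}D=X$, it is a convex polyhedron. $\hfill\Box$

\medskip
Generalized convex polyhedra have one more property that we may try to retain. Let $G$ be the cone of continuous linear functionals bounded below on $D$. Call $D$ {\it regular} if every $x^*\in G$ attains its minimum on $D$ and
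\begin{equation}\label{regular}
G=N+{\rm cone}\{g_1^*,\dots,g_r^*\}
\end{equation}
for a $\sigma(X^*,X)$-closed subspace $N$ and finitely many $g_i^*\in X^*$. Generalized convex polyhedra are regular by \cite[Theorems 2.10 and 3.3, Proposition 3.5]{LY}.

A normed space is called {\it polyhedral} if the unit ball of each finite-dimensional subspace is a polytope. We need three known facts about an infinite-dimensional Banach space $Z$.

\begin{Lemma}\label{known}
{\rm (a) (Lindenstrauss \cite{Lind})} If $Z$ is polyhedral, then it is not isometric to a dual space.

{\rm (b) (Fonf \cite{Fonf})} If $Z$ is polyhedral, then it contains an isomorphic copy of $c_0$.

{\rm (c) (Saxon and Wilansky \cite{SW}; see \cite[Theorem 6]{FKLS})} If $Z$ has no infinite-dimensional separable quotient, then every dense subspace of $Z$ is barrelled.
\end{Lemma}

\begin{Theorem}
Let $Z$ be a Banach space.

{\rm (a)} Every regular f-ABB set in $Z$ with closed affine hull is a generalized convex polyhedron.

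{\rm (b)} The space $Z$ contains a regular f-ABB set that is not a generalized convex polyhedron if and only if $Z$ has an infinite-dimensional separable quotient.

{\rm (c)} The space $Z^*$ with the weak$^*$ topology contains a regular f-ABB set with closed affine hull that is not a generalized convex polyhedron if and only if $Z$ contains an isomorphic copy of $c_0$.
\end{Theorem}
{\bf Proof.} Let $X$ be either $Z$, or $Z^*$ with the weak$^*$ topology. In both cases $X^*$ is a Banach space in its usual norm. Suppose that $D\subset X$ is a regular f-ABB set and not a generalized convex polyhedron. By separation, $X_0$ contains the common kernel of the elements of $G$. Hence Lemma \ref{basic}(c) shows that the norm-closed subspace $N$ in \eqref{regular} is infinite-dimensional. It also shows that $L:={\rm span}(D-D)$ is dense in $X$.

The formula $\rho(x^*)=\sup_{D-D}x^*$ defines a finite, $\sigma(X^*,X)$-lower semicontinuous seminorm on $N$. By Baire's theorem, $\rho$ is norm-continuous. Let $V\subset N$ be a finite-dimensional subspace, and let $u_1,\dots,u_k$ be the generating points of the part given by Lemma \ref{basic}(b). Each $x^*\in V$ vanishes on $0^+D$ and attains both its minimum and its maximum on $D$. Therefore
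\begin{equation}\label{polynorm}
\rho(x^*)=\max_{i,j}\langle x^*,u_i-u_j\rangle\qquad\mbox{for all }x^*\in V.
\end{equation}

The set $U=\{x^*\in N\mid\rho(x^*)\le1\}$ is pointwise bounded on $L$. The uniform boundedness principle shows that it is norm-bounded in two cases. The first is when ${\rm aff}D$ is closed, so that $L=X$. The second is when $X=Z$ has no infinite-dimensional separable quotient, so that $L$ is barrelled by Lemma \ref{known}(c). In either case $\rho$ is an equivalent norm on $N$. By \eqref{polynorm}, $(N,\rho)$ is an infinite-dimensional polyhedral Banach space.

If $X=Z$, then $N$ is a weak$^*$-closed subspace of $Z^*$, and the equivalent weak$^*$-lower semicontinuous norm $\rho$ is a dual norm. This contradicts Lemma \ref{known}(a), and proves (a) and the necessity in (b). If $X=Z^*$, then $N\subset Z$, and Lemma \ref{known}(b) gives the necessity in (c).

The sufficiency in (b) follows from Theorem \ref{main}, since a set with $\pi(D)$ compact is regular with $G=X_0^\perp$.

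For the sufficiency in (c), we use the argument by which Klee \cite{Klee} proved that $c_0$ is polyhedral. Let $J:c_0\to Z$ be an isomorphic embedding. Its adjoint $J^*:Z^*\to\ell_1$ is surjective and weak$^*$-continuous. The set
$$
D=\{x\in Z^*\mid\|J^*x\|_1\le1\}
$$
is weak$^*$-closed and has affine hull $Z^*$. Its lineality space $X_0=\ker J^*$ has infinite codimension, so $D$ is not a generalized convex polyhedron. An element of $Z$ that is bounded below on $D$ vanishes on $X_0$, and so has the form $Jy$. For $y\in c_0\setminus\{0\}$,
$$
S(Jy)=(J^*)^{-1}\Big({\rm conv}\big\{-({\rm sign}\,y_i)e_i\ \big|\ |y_i|=\|y\|_\infty\big\}\Big),
$$
which is the sum of a nonempty polytope and $X_0$. So $D$ is regular, with $G=J(c_0)$.

Let $\Omega$ be an open cone. As in Example \ref{weak}, $J^{-1}(\Omega^*)$ spans a finite-dimensional subspace $V\subset c_0$. The unit sphere of $V$ is compact, so there is $n$ such that $|y_i|<\|y\|_\infty$ for all $i>n$ and all $y\in V\setminus\{0\}$. Hence only finitely many different sets occur in \eqref{scal}, and $D$ is an ABB set. $\hfill\Box$

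\begin{thebibliography}{99}

\bibitem{Arg} S.~A.~Argyros, {\it A description of the space with no separable quotient presented by OpenAI}, preprint, arXiv:2611.21328 (2026).

\bibitem{ABB} K.~J.~Arrow, E.~W.~Barankin, D.~Blackwell, {\it Admissible points of convex sets}, in: Contributions to the Theory of Games, Vol.~2, Princeton University Press, 1953, 87--91.

\bibitem{BP} E.~Bishop, R.~R.~Phelps, {\it The support functionals of a convex set}, Proc. Sympos. Pure Math. 7 (1963), 27--35.

\bibitem{BS} J.~F.~Bonnans, A.~Shapiro, {\it Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{DDM} A.~Daniilidis, C.~De Bernardi, E.~Miglierina, {\it ABB theorems: Results and limitations in infinite dimensions}, arXiv:2407.10509 (2024).

\bibitem{DFH} R.~Deville, V.~Fonf, P.~H\'ajek, {\it Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces}, Israel J. Math. 105 (1998), 139--154.

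\bibitem{Eid} M.~Eidelheit, {\it Zur Theorie der Systeme linearer Gleichungen}, Studia Math. 6 (1936), 139--148.

\bibitem{ES} P.~Erd\H{o}s, E.~G.~Straus, {\it On linear independence of sequences in a Banach space}, Pacific J. Math. 3 (1953), 689--694.

\bibitem{FKLS} J.~C.~Ferrando, J.~Kakol, M.~L\'opez-Pellicer, W.~\'Sliwa, {\it On the separable quotient problem for Banach spaces}, arXiv:1709.09646 (2017).

\bibitem{Fonf} V.~P.~Fonf, {\it Polyhedral Banach spaces}, Mat. Zametki 30 (1981), 627--634.

\bibitem{KLMW} V.~Kadets, G.~L\'opez, M.~Mart\'{\i}n, D.~Werner, {\it Equivalent norms with an extremely nonlineable set of norm attaining functionals}, J. Inst. Math. Jussieu 19 (2020), 259--279.

\bibitem{Klee} V.~Klee, {\it Polyhedral sections of convex bodies}, Acta Math. 103 (1960), 243--267.

\bibitem{Lind} J.~Lindenstrauss, {\it Notes on Klee's paper ``Polyhedral sections of convex bodies''}, Israel J. Math. 4 (1966), 235--242.

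\bibitem{Luan} N.~N.~Luan, {\it Efficient solutions in generalized linear vector optimization}, arXiv:1705.06875 (2017).

\bibitem{LYY} N.~N.~Luan, J.-C.~Yao, N.~D.~Yen, {\it On some generalized polyhedral convex constructions}, arXiv:1705.06892 (2017).

\bibitem{LY} N.~N.~Luan, N.~D.~Yen, {\it A representation of generalized convex polyhedra and applications}, arXiv:1705.06874 (2017).

\bibitem{Martin} M.~Mart\'{\i}n, {\it A Banach space whose set of norm-attaining functionals is algebraically trivial}, J. Funct. Anal. (2025).

\bibitem{OpenAI} OpenAI, {\it Relative independence of the separable quotient problem}, preprint, 23 September 2026, github.com/openai/math.

\bibitem{Read} C.~J.~Read, {\it Banach spaces with no proximinal subspaces of codimension 2}, Israel J. Math. 223 (2018), 493--504.

\bibitem{Rmoutil} M.~Rmoutil, {\it Norm-attaining functionals need not contain 2-dimensional subspaces}, J. Funct. Anal. 272 (2017), 918--928.

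\bibitem{Rock} R.~T.~Rockafellar, {\it Convex Analysis}, Princeton University Press, 1970.

\bibitem{SW} S.~A.~Saxon, A.~Wilansky, {\it The equivalence of some Banach space problems}, Colloq. Math. 37 (1977), 217--226.

\bibitem{ZY} X.~Y.~Zheng, X.~Q.~Yang, {\it The structure of weak Pareto solution sets in piecewise linear multiobjective optimization in normed spaces}, Sci. China Ser. A 51 (2008), 1243--1256.

\end{thebibliography}
\end{document}
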